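# The Sharp Impact of Task Similarity on Meta-Generalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jose and Simeone bounded the average absolute meta-generalization gap by an expression of the form $\sigma\sqrt{2(I+\epsilon)}+B$. Here $\epsilon$ measures task dissimilarity, $I$ is the information the meta-learner retains about one data set given the $N$ training tasks, and $B$ bounds the within-task gap. We sharpen this theorem under the same assumptions and prove matching lower bounds. First, we isolate an irreducible floor $F\le\sigma\sqrt\epsilon$ and show that, beyond it, task dissimilarity costs only order $\sqrt{\epsilon/N}+\epsilon$. For Kullback–Leibler (KL) related tasks, the last term improves to $\epsilon/\sqrt{\log(e+\epsilon/I)}$, and this rate is optimal. The estimate is two-sided, and it becomes exact as $N\to\infty$ and $I,B\to0$. Second, we determine the worst-case gap for many tasks and small $I$, including its constant. Apart from $B$, it is asymptotic to $\sigma(\sqrt\epsilon+I/(2\sqrt\epsilon))$ for $I\le2\epsilon$, and to $\sigma\sqrt{2I}$ for $I\ge2\epsilon$. We illustrate the results on mean estimation with a meta-learned bias.

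## I. Introduction

A meta-learner uses data from $N$ tasks to choose a hyperparameter for a base-learner, which is then trained on a new task. In Baxter's model [1], all tasks are drawn independently from one environment. Jose and Simeone [2] studied how well the meta-training loss predicts the loss on the particular new task that is drawn. Their bound on the average absolute error grows with the dissimilarity of the tasks. It stays positive however many tasks are observed.

Dissimilarity produces error in two ways. The new task may be easier or harder than a typical task, and the meta-learner may overfit to the tasks it has seen. The bound of [2] charges both to a single term. This paper addresses the following question: *How much of that term is unavoidable, and how many tasks are needed to remove the rest?*

### A. Related Work

The mutual information bounds of [3], [4] were extended to meta-learning in [5]. Later work introduced conditional, single-step and loss-evaluated versions [6]–[9]. These results average over the test task before taking an absolute value, so they do not bound the metric of [2]. That metric is treated again in the monograph [10], and we know of no sharper bound or matching converse for it. Bounds under distribution mismatch, including those based on auxiliary distributions [11], [12], concern a fixed pair of tasks.

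In federated learning, overfitting to the observed tasks is called the participation gap [13]. It has been bounded by information and transport measures of the dependence on the sampled clients [14], [15]. We control it through task similarity and the information *conditioned on the tasks*. We also need its absolute moment, which individual-sample information does not control in general [16]. For this step we adapt the leave-one-out argument of Feldman and Vondrák [17].

### B. Main Contributions

Theorem 1 identifies the gap up to a two-sided remainder. For KL related tasks, the remainder vanishes at fixed $\epsilon$ as $N\to\infty$ and $I,B\to0$ (Corollary 3). Theorem 2 gives the best leading-order bound in the parameters of [2]. Both theorems cover every auxiliary distribution allowed there. Theorem 5 and Corollary 6 establish optimality. The improvements concern the environment-level part of the gap, and the within-task term $B$ is unchanged.

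## II. Problem Definition

We use the model of [2]. All spaces are standard Borel, logarithms are natural, and $D$ denotes KL divergence. The expected losses that define the gap are assumed finite.

### A. Base-Learner

A task $\tau$ generates a data set $S=(Z_1,\dots,Z_m)$ with law $P_\tau=P_{Z|\tau}^{\otimes m}$. Given a hyperparameter $u$, the base-learner draws $W\sim P_{W|S,u}$. For a loss $l\ge0$ and an independent test point $Z\sim P_{Z|\tau}$, define

$$L_t(u|S)=\mathbb E\Big[\frac1m\sum_{j=1}^m l(W,Z_j)\,\Big|\,S,u\Big],\qquad \mathcal L_g(u|\tau)=\mathbb E[l(W,Z)\mid u,\tau].$$

We also write $\mathcal L_{g,t}(u|\tau)=\mathbb E_{S\sim P_\tau}L_t(u|S)$.

### B. Meta-Learner

The training tasks $\mathbf T=(T_1,\dots,T_N)$ and the test task $T$ are i.i.d. with law $P_T$. A further independent copy is denoted by $T'$. Given $\mathbf T=\mathbf t=(\tau_1,\dots,\tau_N)$, the data sets $S_i\sim P_{\tau_i}$ are independent. The meta-learner sees only these data and draws $U\sim P_{U|S_{1:N}}$. Let $Q_{\mathbf t}$ be the law of $U$ given $\mathbf T=\mathbf t$.

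### C. Meta-Generalization Gap

The gap for given tasks and its average absolute value are

$$\overline{\Delta\mathcal L}=\mathbb E\Big[\mathcal L_g(U|T)-\frac1N\sum_{i=1}^NL_t(U|S_i)\,\Big|\,T,\mathbf T\Big],\qquad G=\mathbb E|\overline{\Delta\mathcal L}|.$$

Thus $G$ is the quantity $|\overline{\Delta\mathcal L}|^{\rm avg}$ of [2]. We introduce the relative difficulty of a task,

$$g(u,\tau)=\mathcal L_{g,t}(u|\tau)-\mathbb E\,\mathcal L_{g,t}(u|T'),\qquad x_{\mathbf t}(\tau)=\int g(u,\tau)\,Q_{\mathbf t}(du),$$

and the *floor*

$$F=\mathbb E|x_{\mathbf T}(T)|.$$

No processing of the meta-training data removes the floor. Indeed, $x_{\mathbf T}(T)$ has mean zero given $\mathbf T$, so $\mathbb E|x_{\mathbf T}(T)-c(\mathbf T)|\ge F/2$ for every function $c$.

### D. Measures of Task Relatedness

**Definition 1.** Given auxiliary laws $R_{\tau\tau'}$ on data sets, let

$$d(\tau,\tau')=\sqrt{D(P_\tau\|R_{\tau\tau'})}+\sqrt{D(P_{\tau'}\|R_{\tau\tau'})}.$$

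For $\epsilon>0$, the environment is *$\epsilon$-related through $R$* if $\mathbb E\,d(T,T')^2\le\epsilon$.

This covers both notions used in [2].

- An *$\epsilon$-KL related* environment has $\mathbb E D(P_{T'}\|P_T)\le\epsilon$. It is $\epsilon$-related through $R_{\tau\tau'}=P_\tau$.
- An *$\epsilon_{\rm JS}$-JS related* environment has mean Jensen–Shannon divergence $\mathbb E D_{\rm JS}(P_T\|P_{T'})\le\epsilon_{\rm JS}$. It is $4\epsilon_{\rm JS}$-related through $R_{\tau\tau'}=(P_\tau+P_{\tau'})/2$, since then $d^2\le4D_{\rm JS}$.

These choices of $R$ are understood in the KL and JS cases below.

## III. Main Results

**Assumption 1.** The environment is $\epsilon$-related through $R$, and:

(a) $l(w,Z)$ is $\delta_\tau^2$-sub-Gaussian under $P_{Z|\tau}$ for all $w,\tau$;

(b) $L_t(u|S)$ is $\sigma^2$-sub-Gaussian under $R_{\tau\tau'}$ for all $u,\tau,\tau'$.

Let $I_i=I(U;S_i|\mathbf T)$, and fix any finite $I\ge\frac1N\sum_iI_i$. Put

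$$\eta=\epsilon+I,\qquad J=\frac1N\sum_{i=1}^N\sqrt{2I_i}\le\sqrt{2I},$$

$$B=\frac1m\sum_{j=1}^m\mathbb E_{T'}\sqrt{2\delta_{T'}^2\,I(W;Z_j|T=T',\mathbf T)}.$$

The main theorem of [2] states that

$$G\le\frac{\sigma\sqrt2}{N}\sum_{i=1}^N\Big(\sqrt{b_i}+\sqrt{I_i+c_i}\Big)+B,\tag{1}$$

where $b_i=\mathbb ED(P_T\|R_i)$ and $c_i=\mathbb ED(P_{T_i}\|R_i)$. The laws $R_i$ satisfy (b) and may depend on all of $T,\mathbf T$.

Our pairwise formulation loses nothing. Take $i$ minimizing $(\sqrt{b_i}+\sqrt{c_i})^2$, and call the minimum $\epsilon$. By Minkowski's inequality and averaging, the tasks other than $T,T_i$ can be frozen so that $R_i$ satisfies Definition 1. Moreover, $(\sqrt b+\sqrt{I+c})^2\ge I+(\sqrt b+\sqrt c)^2$. By convexity, the right side of (1) is therefore at least

$$\sigma\sqrt{2\epsilon+J^2}+B.\tag{2}$$

### A. Bounds on the Average Absolute Meta-Generalization Gap

Let $\mathbf T^i$ be $\mathbf T$ with $T_i$ replaced by an independent copy $T_i'$. With TV denoting total variation distance, define

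$$\theta_i=\big(\mathbb E\,{\rm TV}(Q_{\mathbf T},Q_{\mathbf T^i})^2\big)^{1/2},\qquad\theta=\frac1N\sum_i\theta_i.$$

Set $\chi=0$ if Assumption 1(b) also holds under every $P_\tau$, and $\chi=1$ otherwise. We have $\chi=0$ in the KL case, and whenever the loss lies in an interval of length $2\sigma$.

**Theorem 1.** *Under Assumption 1, let*

$$\mathcal E=\sqrt{\epsilon/N}+3\theta\sqrt{2\epsilon}+2\chi\eta.$$

*Then $F\le\sigma\sqrt\epsilon$ and $3\theta\sqrt{2\epsilon}\le3\epsilon$. Furthermore,*

$$\max\big\{|G-F|,\ |\mathbb E\overline{\Delta\mathcal L}|\big\}\le\mathbb E\big|\overline{\Delta\mathcal L}-x_{\mathbf T}(T)\big|\le\sigma(J+\mathcal E)+B,\tag{3}$$

$$G\le\sigma\sqrt{\epsilon+J^2}+\sigma\mathcal E+B.\tag{4}$$

*Proof:* See Appendix A. ∎

The theorem rests on the decomposition

$$\overline{\Delta\mathcal L}=X+Y+A+C,\tag{5}$$

whose terms are as follows.

- $X=x_{\mathbf T}(T)$ is the relative difficulty of the test task.
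- $Y=-\frac1N\sum_ix_{\mathbf T}(T_i)$ accounts for sampling, and overfitting to, the training tasks.
- $A=\frac1N\sum_ia_i$, with $a_i=\mathbb E[\mathcal L_{g,t}(U|T_i)-L_t(U|S_i)\mid\mathbf T]$, is overfitting to the data of those tasks.
- $C=\mathbb E[\mathcal L_g(U|T)-\mathcal L_{g,t}(U|T)\mid T,\mathbf T]$ is the within-task gap.

Similarity acts on $Y$ twice. Similar tasks have similar losses, and they also induce similar laws of $U$. Each effect supplies a factor $\sqrt\epsilon$.

A further gain comes from the fact that $X$ and $A$ draw on orthogonal parts of the variance of $L_t(U|S)$. Define

$$\psi(\epsilon,I)=\begin{cases}\sqrt\epsilon+\dfrac{I}{2\sqrt\epsilon},&I\le2\epsilon,\\[2mm]\sqrt{2I},&I\ge2\epsilon.\end{cases}$$

**Theorem 2.** *Under Assumption 1, if $\eta\le1$, then*

$$G\le\sigma\psi(\epsilon,I)+\sigma\sqrt{\epsilon/N}+52\,\sigma\eta\sqrt{\log(e/\eta)}+B.\tag{6}$$

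*Proof:* See Appendix B. ∎

Since $\psi\ge\sqrt\eta$, the two middle terms are negligible relative to the first as $N\to\infty$ and $\eta\to0$. When all $I_i$ equal $I$, the theorem replaces $\sqrt{2(\epsilon+I)}$ in (2) by the strictly smaller $\psi(\epsilon,I)$. In particular, dissimilarity has no leading-order cost when $\epsilon\le I/2$.

The constants in the remainders are not optimized. Bound (1) can still be smaller when these remainders are significant, for instance with few tasks. The hypotheses are the same, so the minimum of the bounds can always be used.

### B. Bounds for KL and JS Related Task Environments

**Corollary 3.** *For an $\epsilon$-KL related environment satisfying Assumption 1, (3) and (4) hold with*

$$\mathcal E\le\sqrt{\frac\epsilon N}+3\epsilon\min\bigg\{1,\frac{3}{\sqrt{\log(e+\epsilon/I)}}\bigg\},\tag{7}$$

*where the last term is zero if $I=0$. Hence, if $\sigma,\epsilon$ are fixed, $N\to\infty$ and $I,B\to0$, then $G-F\to0$ and $\mathbb E\overline{\Delta\mathcal L}\to0$.*

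*Proof:* Use Theorem 1 with $\chi=0$, together with Lemma 2 in Appendix A. ∎

In this limit, (2) tends to $\sigma\sqrt{2\epsilon}$ for every learner. Corollary 3 replaces that value by the exact one, $F$, which may be arbitrarily smaller.

**Corollary 4.** *For an $\epsilon_{\rm JS}$-JS related environment satisfying Assumption 1, (3) holds with $\mathcal E\le2\sqrt{\epsilon_{\rm JS}/N}+20\epsilon_{\rm JS}+2I$, and*

$$G\le\sigma\sqrt{4\epsilon_{\rm JS}+J^2}+\sigma\mathcal E+B.$$

*Proof:* Set $\epsilon=4\epsilon_{\rm JS}$ in Theorem 1. ∎

The corresponding leading term in [2] is $\frac{2\sigma}N\sum_i\sqrt{I_i+2\epsilon_{\rm JS}}$. It is larger by a factor of at least $\sqrt2$.

### C. Lower Bounds

A *problem* consists of an environment, a loss and the two learners. Fix $m\ge1$ and $\sigma>0$. Let $G_N^*(\epsilon,I)$ be the supremum of $G$ over $\epsilon$-KL related problems satisfying Assumption 1 with $\frac1N\sum_iI_i\le I$ and $B=0$.

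**Theorem 5.** *All problems below satisfy Assumption 1 with $B=0$.*

*(a) For all $\epsilon,I>0$,*

$$\liminf_{N\to\infty}G_N^*(\epsilon,I)\ge\sigma\max\Big\{\sqrt\epsilon,\ \frac{\psi(\epsilon,I)}{\sqrt{1+4\eta}}\Big\}.$$

*(b) Fix $\epsilon>0$ and $r\ge1$. For every sufficiently large $N$, there is an $\epsilon$-KL related problem with all $I_i\le N^{-r}$, with $F\le\sigma/N$, and with*

$$G\ge|\mathbb E\overline{\Delta\mathcal L}|\ge\frac{\sigma\epsilon}{25\sqrt{r\log N}}.$$

*(c) For every $N$ and $0<\epsilon_{\rm JS}\le\log2$, there is an $\epsilon_{\rm JS}$-JS related problem with all $I_i=0$ and $G-F\ge\sigma\epsilon_{\rm JS}/2$.*

*Proof:* See Appendix C. ∎

Part (b) matches (3) and (7) at $I=N^{-r}$, up to a universal constant for large $N$. This determines the worst-case number of tasks. Fix $\epsilon$ and consider meta-learners with $I\le1/N$. As $\gamma\to0$, the number of tasks beyond which $|G-F|\le\gamma+B$ holds for all $\epsilon$-KL related problems is

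$$\exp\big(\Theta(\sigma^2\epsilon^2/\gamma^2)\big).$$

Part (c) shows that the term linear in $\epsilon_{\rm JS}$ in Corollary 4 is necessary. Under JS relatedness alone, no number of tasks removes it.

**Corollary 6.** *For every $\epsilon_0<\infty$,*

$$\lim_{I\downarrow0}\ \sup_{0<\epsilon\le\epsilon_0}\ \limsup_{N\to\infty}\left|\frac{G_N^*(\epsilon,I)}{\sigma\psi(\epsilon,I)}-1\right|=0.$$

*Proof:* For $\epsilon\le\sqrt I$, we have $\eta\to0$ uniformly. Apply (6), Theorem 5(a) and $\psi\ge\sqrt\eta$. For $\sqrt I<\epsilon\le\epsilon_0$, we have $\epsilon/I\to\infty$ and $\psi/\sqrt\epsilon\to1$ uniformly. Apply (4), (7) and the lower bound $\sigma\sqrt\epsilon$. ∎

## IV. Example: Mean Estimation with Meta-Learned Bias

We revisit the first example of [2], with $N,m\ge2$. Tasks and data follow $T\sim\mathcal N(\bar\mu,\bar\nu^2)$ and $Z|\tau\sim\mathcal N(\tau,\nu^2)$. The hyperparameter $U$ is the mean of all meta-training samples. The base-learner returns $W=\alpha\bar Z+(1-\alpha)U$, where $\bar Z$ is its own sample mean and $0<\alpha\le1$. The loss is $\min\{(w-z)^2,c^2\}$. As computed in [2],

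$$\sigma=c^2/2,\qquad\epsilon=m\bar\nu^2/\nu^2,\qquad J^2=\log\frac N{N-1}.$$

Let $\bar\tau$ be the average of the training tasks. Then $Q_{\mathbf t}=\mathcal N(\bar\tau,\nu^2/(mN))$, so Pinsker's inequality gives $\theta^2\le\epsilon/(2N)$.

On the test task, $W-Z_j=(1-\alpha)(\bar\tau-\tau)+\xi$, where $\xi$ is a centered Gaussian whose law does not depend on the tasks. Put $\Phi(y)=\mathbb E\min\{(y+\xi)^2,c^2\}$. Shifting a centered Gaussian reduces the mass of every symmetric interval, so $\Phi(y)\ge\Phi(0)$. Also, $\Phi(y)-y^2$ is even and concave, so $\Phi(y)\le\Phi(0)+y^2$. Hence $F\le2(1-\alpha)^2\,\mathbb E(\bar T-T)^2$, and (3) yields

$$G\le2(1-\alpha)^2\bar\nu^2\Big(1+\frac1N\Big)+\frac{c^2}2\bigg(\sqrt{\log\frac N{N-1}}+\frac{\sqrt\epsilon+3\epsilon}{\sqrt N}\bigg)+B.$$

As $N\to\infty$, the terms other than $B$ tend to $2(1-\alpha)^2\bar\nu^2$. The corresponding limit in [2] is $c^2\sqrt{m/2}\,\bar\nu/\nu$. The dependence on the task spread improves from linear to quadratic, and the growth with $m$ disappears.

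## Appendix A: Proof of Theorem 1

Throughout the appendices, rescale the loss so that $\sigma=1$, and write $f(u,s)=L_t(u|s)$ and $\nu\varphi=\int\varphi\,d\nu$. We use the following standard facts [18, Chs. 2, 4], [19, Sec. 2.4], in which $D=D(\nu\|\pi)$.

- **(F1)** $\nu\varphi\le D+\log\pi e^\varphi$ (Donsker–Varadhan).
- **(F2)** If $\varphi$ is 1-sub-Gaussian under $\pi$, then $|\nu\varphi-\pi\varphi|\le\sqrt{2D}$.
- **(F3)** If $|\varphi-\pi\varphi|\le b$, then $|\nu\varphi-\pi\varphi|\le\sqrt{2D\,{\rm Var}_\pi\varphi}+bD/3$. This is (F1) combined with Bernstein's exponential moment bound.
- **(F4)** ${\rm TV}(\nu,\pi)^2\le D/2$ (Pinsker), $h(\nu,\pi)^2:=\int(\sqrt{d\nu}-\sqrt{d\pi})^2\le D$, and $\int\min(d\nu,d\pi)\ge e^{-D}/2$ (Bretagnolle–Huber).
- **(F5)** $x\log x-x+1\ge\frac{3(x-1)^2}{2(x+2)}$ for $x\ge0$ (Kemperman).

Given $\mathbf t$, let $\nu_i=P_{U,S_i|\mathbf t}$, $\pi_i=Q_{\mathbf t}\otimes P_{\tau_i}$ and $I_i(\mathbf t)=D(\nu_i\|\pi_i)$. Then $\mathbb EI_i(\mathbf T)=I_i$ and $a_i=(\pi_i-\nu_i)f$.

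Two applications of (F2) give $|g(u,\tau)-g(u,\tau')|\le\sqrt2\,d(\tau,\tau')$. Put $\rho(\tau)=\sqrt2\,\mathbb E d(\tau,T')$. Since $\mathbb Eg(u,T)=0$, we obtain for every $u$

$$\mathbb Eg(u,T)^2=\tfrac12\mathbb E\big(g(u,T)-g(u,T')\big)^2\le\epsilon,\qquad|g(u,\tau)|\le\rho(\tau),\qquad\mathbb E\rho(T)^2\le2\epsilon.\tag{8}$$

**Lemma 1.** $\mathbb E|Y|\le\sqrt{\epsilon/N}+3\theta\sqrt{2\epsilon}$.

*Proof:* We adapt [17] to mean-square stability. Let $y_i=\mathbb E_{T_i'}x_{\mathbf T^i}(T_i)$, which is a function of $\mathbf T$. By (8) and Cauchy–Schwarz,

$$\mathbb E|x_{\mathbf T}(T_i)-y_i|\le2\,\mathbb E\big[\rho(T_i)\,{\rm TV}(Q_{\mathbf T},Q_{\mathbf T^i})\big]\le2\theta_i\sqrt{2\epsilon}.\tag{9}$$

Let $\mathbb E_i$ integrate out $T_i$. Then $\mathbb E_iy_i=0$ and $\mathbb Ey_i^2\le\epsilon$. For $i\ne j$, the first property gives

$$\mathbb E[y_iy_j]=\mathbb E[(y_i-\mathbb E_jy_i)(y_j-\mathbb E_iy_j)],$$

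because each additional product vanishes on integrating out $T_i$ or $T_j$.

Minkowski's integral inequality and (8) show that

$$\|x_{\mathbf t}-x_{\mathbf t'}\|_{L^2(P_T)}\le2\sqrt\epsilon\,{\rm TV}(Q_{\mathbf t},Q_{\mathbf t'}).$$

As $T_i$ is independent of $(\mathbf T^i,T_j')$, Jensen's inequality yields

$$\mathbb E(y_i-\mathbb E_jy_i)^2=\tfrac12\mathbb E\big(y_i(\mathbf T)-y_i(\mathbf T^j)\big)^2\le\tfrac12\mathbb E\|x_{\mathbf T}-x_{\mathbf T^j}\|^2_{L^2(P_T)}\le2\epsilon\theta_j^2.$$

Thus $\mathbb E[y_iy_j]\le2\epsilon\theta_i\theta_j$, and $\mathbb E(\frac1N\sum_iy_i)^2\le\epsilon/N+2\epsilon\theta^2$. Take square roots and add the average of (9). ∎

The second part of the next lemma says that a meta-learner cannot learn about KL related tasks without also learning about their sampling noise.

**Lemma 2.** *We always have $\theta^2\le\epsilon/2$. In the KL case, we also have $\theta^2\le4\epsilon/\log(e+\epsilon/I)$.*

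*Proof:* Fix all tasks except the $i$th. Let $K_s$ be the law of $U$ when $S_i=s$ and the other data sets are averaged out. This kernel does not depend on $\tau_i$. Write $v={\rm TV}(Q_{\mathbf t},Q_{\mathbf t^i})$. By data processing, the triangle inequality and Pinsker's inequality,

$$v\le{\rm TV}(P_{\tau_i},P_{\tau_i'})\le d(\tau_i,\tau_i')/\sqrt2.$$

This proves the first claim.

For every $s$, the triangle and Pinsker inequalities also give

$$v^2\le D(K_s\|Q_{\mathbf t})+D(K_s\|Q_{\mathbf t^i}).$$

As in Le Cam's two-point method, integrate against $\min(dP_{\tau_i},dP_{\tau_i'})$. Using (F4) and $I_i(\mathbf t)=\int D(K_s\|Q_{\mathbf t})P_{\tau_i}(ds)$, we get

$$v^2\le2e^{D(P_{\tau_i}\|P_{\tau_i'})}\big(I_i(\mathbf t)+I_i(\mathbf t^i)\big).$$

Use this bound when the exponent is at most $L$, and use $v\le1$ otherwise. Markov's inequality gives, for every $L>0$,

$$\theta^2\le\frac1N\sum_i\theta_i^2\le4e^LI+\epsilon/L.$$

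If $I=0$, let $L\to\infty$. Otherwise put $\Lambda=\log(e+\epsilon/I)$. For $\Lambda\le8$, the first claim suffices. For $\Lambda>8$, the choice $L=\Lambda/2$ gives

$$\theta^2\le\frac\epsilon\Lambda\Big(2+\frac{4\Lambda e^{\Lambda/2}}{e^\Lambda-e}\Big)\le\frac{3\epsilon}\Lambda.\qquad∎$$

**Lemma 3.** $|a_i|\le\sqrt{2I_i(\mathbf t)}+\chi\big(\mathbb E\,d(\tau_i,T')^2+\tfrac43I_i(\mathbf t)\big)$.

*Proof:* The laws $\nu_i$ and $\pi_i$ have the same $U$-marginal, so we may subtract a function of $u$ from $f$. If $\chi=0$, subtract $P_{\tau_i}f(u,\cdot)$ and apply (F2).

In general, fix $\tau'$ and put $R=R_{\tau_i\tau'}$, $\pi=Q_{\mathbf t}\otimes R$ and $\varphi=f-Rf(u,\cdot)$. Let $\mu=(\nu_i+2\pi_i)/3$. By Cauchy–Schwarz and (F5),

$$|a_i|^2\le2I_i(\mathbf t)\,\mu\varphi^2.$$

Convexity and the chain rule give $D_0:=D(\mu\|\pi)\le d(\tau_i,\tau')^2+I_i(\mathbf t)/3$.

Under $\pi$, the function $\varphi$ is centered and 1-sub-Gaussian. Integrating its moment generating function against a Gaussian gives $\pi e^{\lambda\varphi^2/2}\le(1-\lambda)^{-1/2}$ for $0<\lambda<1$. By (F1) and $-\log(1-\lambda)\le\lambda/(1-\lambda)$,

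$$\mu\varphi^2\le\inf_{0<\lambda<1}\Big(\frac{2D_0}\lambda+\frac1{1-\lambda}\Big)=\big(1+\sqrt{2D_0}\big)^2.$$

Hence $|a_i|\le\sqrt{2I_i(\mathbf t)}+I_i(\mathbf t)+D_0$. Average over $\tau'$. ∎

*Proof of Theorem 1:* As in [2], [4], apply (F2) to $l(w,z)-\mathbb E_{P_{Z|\tau}}l(w,Z)$. Compare the joint law of $(W,Z_j)$ given $(\tau,\mathbf t)$ with the product of its marginals. Averaging over $j$ and using Jensen's inequality gives $\mathbb E|C|\le B$.

By (8), $\mathbb E[X|\mathbf T]=0$ and $\mathbb EX^2\le\epsilon$, so $F\le\sqrt\epsilon$. Lemma 2 gives $3\theta\sqrt{2\epsilon}\le3\epsilon$.

Let $A_0$ be $A$ clipped at $\pm\frac1N\sum_i\sqrt{2I_i(\mathbf T)}$. Then $\mathbb EA_0^2\le J^2$ by Minkowski's inequality, and $\mathbb E|A-A_0|\le2\chi\eta$ by Lemma 3. Together with (5) and Lemma 1, this yields

$$\mathbb E|\overline{\Delta\mathcal L}-X-A_0|\le\mathcal E+B.$$

Now (3) follows from $\mathbb E|A_0|\le J$ and $\mathbb EX=0$. Since $A_0$ is a function of $\mathbf T$, it is orthogonal to $X$. Thus $\mathbb E|X+A_0|\le\sqrt{\epsilon+J^2}$, which proves (4). ∎

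## Appendix B: Proof of Theorem 2

**Step 1: A common reference law.** By averaging, there are tasks $\tau_a,\tau_b$ with $\mathbb Ed(T,\tau_a)^2+d(\tau_a,\tau_b)^2\le2\epsilon$. Put $R_*=R_{\tau_a\tau_b}$ and

$$\omega(\tau,\tau')=d(\tau,\tau')+d(\tau,\tau_a)+d(\tau_a,\tau_b).$$

Then $\mathbb E\omega(T,T')^2\le9\epsilon$. Subtract $R_*f(u,\cdot)$ from $f$, which changes neither $X$ nor $A$. Apply (F2) and (F4) to each link of the chain $R_{\tau\tau'},P_\tau,R_{\tau\tau_a},P_{\tau_a},R_*$. With $\omega=\omega(\tau,\tau')$, this gives

$$h(P_\tau,R_*)\le\omega,\qquad h(R_{\tau\tau'},R_*)\le\omega,\qquad|R_{\tau\tau'}f(u,\cdot)|\le\sqrt2\,\omega.\tag{10}$$

**Step 2: Truncation.** Fix $\mathbf t$ and write $Q=Q_{\mathbf t}$ and $R=R_{\tau\tau'}$. Let $K=3+\sqrt{2\log(1/\eta)}$, and let $f_K$ be $f$ clipped to $[-K,K]$. Put $\xi=(|f-Rf(u,\cdot)|-K+1)_+$. Since $(y-1)_+\le y^2/4$, (10) implies $|f-f_K|\le\xi+\omega^2/2$.

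The sub-Gaussian tail bound and $K\ge3$ give

$$(Q\otimes R)(e^\xi-1)\le2\int_0^\infty e^{y-(K-1+y)^2/2}\,dy\le2e^{-(K-1)^2/2}\le\eta/2.$$

By (F1), every law $\nu$ on pairs $(u,s)$ therefore satisfies

$$\nu|f-f_K|\le D(\nu\|Q\otimes R)+\omega^2/2+\eta/2.\tag{11}$$

**Step 3: Splitting the variance.** Let $\bar f(s)$ and $v(s)$ be the mean and variance of $f_K(U,s)$ under $U\sim Q$. Define $\alpha=(R_*\bar f^2)^{1/2}$ and $\beta=(R_*v)^{1/2}$. Then

$$\alpha^2+\beta^2=(Q\otimes R_*)f_K^2\le1.\tag{12}$$

Both $|\bar f|$ and $\sqrt v$ are at most $K$. The triangle inequality in $L^2$ and (10) thus give

$$(R\bar f^2)^{1/2}\le\alpha+K\omega,\qquad(P_\tau v)^{1/2}\le\beta+K\omega.$$

We have $x_{\mathbf t}(\tau)-x_{\mathbf t}(\tau')=(Q\otimes P_\tau-Q\otimes P_{\tau'})f$. Replace $f$ by $f_K$, using (11) twice. Then apply (F3) to $\bar f$ with $b=2K$, comparing each of $P_\tau,P_{\tau'}$ with $R$. With $d=d(\tau,\tau')$, the result is

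$$|x_{\mathbf t}(\tau)-x_{\mathbf t}(\tau')|\le\sqrt2\,\alpha d+e_1,\tag{13}$$

where

$$e_1=\sqrt2Kd\omega+(1+2K/3)d^2+\omega^2+\eta.$$

By Cauchy–Schwarz, $\mathbb Ee_1(T,T')\le(5K+11)\eta$.

Next consider $a_i=(\pi_i-\nu_i)f$, and take $(\tau,\tau')=(\tau_i,T')$. The divergences of $\pi_i$ and $\nu_i$ from $Q\otimes R$ are at most $d^2$ and $I_i(\mathbf t)+d^2$, respectively. Replace $f$ by $f_K$ using (11). The two laws have the same $S$-marginal, so we may also subtract $\bar f$. Under $\pi_i$, the function $f_K-\bar f$ is centered, is bounded by $2K$, and has variance $P_{\tau_i}v$. By (F3),

$$|a_i|\le\sqrt{2I_i(\mathbf t)}\,(\beta+K\omega)+(1+2K/3)I_i(\mathbf t)+2d^2+\omega^2+\eta.$$

Average over $T'$ and $i$, and write $\bar I(\mathbf t)=\frac1N\sum_iI_i(\mathbf t)$. We obtain

$$|A|\le\beta\sqrt{2\bar I(\mathbf t)}+e_2(\mathbf t),\tag{14}$$

where

$$\mathbb Ee_2(\mathbf T)\le3K\sqrt{2I\epsilon}+(1+2K/3)I+11\epsilon+\eta\le(3K+12)\eta.$$

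**Step 4: Combining the two parts.** With $\mathbf t$ still fixed, let $\zeta(\tau)\in\{-1,1\}$ be a sign of $x_{\mathbf t}(\tau)+A$, and put $z=\mathbb E\zeta(T)$. Since $\mathbb Ex_{\mathbf t}(T)=0$,

$$\mathbb E|x_{\mathbf t}(T)+A|=zA+\tfrac12\mathbb E\big[(\zeta(T)-\zeta(T'))(x_{\mathbf t}(T)-x_{\mathbf t}(T'))\big].$$

Moreover, $\mathbb E(\zeta(T)-\zeta(T'))^2=2(1-z^2)$. By (13), (14) and Cauchy–Schwarz, the right side is at most

$$|z|\,\beta\sqrt{2\bar I(\mathbf t)}+\sqrt{1-z^2}\,\alpha\sqrt\epsilon+\mathbb Ee_1+e_2(\mathbf t).$$

By Cauchy–Schwarz and (12), the first two terms sum to at most $\sqrt{\max\{\epsilon,2\bar I(\mathbf t)\}}$.

The linear piece of $\psi(\epsilon,\cdot)$ starts at $\sqrt\epsilon$ and is tangent to $y\mapsto\sqrt{2y}$ at $y=2\epsilon$. Hence $\psi(\epsilon,y)$ is concave and increasing in $y$, and it dominates $\sqrt{\max\{\epsilon,2y\}}$. Jensen's inequality gives

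$$\mathbb E|X+A|\le\psi(\epsilon,I)+(8K+23)\eta.$$

Finally, add $\mathbb E|Y|\le\sqrt{\epsilon/N}+3\epsilon$ and $\mathbb E|C|\le B$. Since

$$8K+26=50+8\sqrt{2\log(1/\eta)}\le52\sqrt{\log(e/\eta)},$$

inequality (6) follows. ∎

## Appendix C: Proof of Theorem 5

Any function $f(u,s)\in[0,b]$ can be realized as $L_t(u|s)$. Let the base-learner output $W\in\{0,b\}$ with mean $f(u,s)$, and take $l(w,z)=w$. Then $\delta_\tau=0$ and $B=C=0$. It therefore suffices to specify the environment, the meta-learner and $f$.

In (a) and (b), each sample contains a Gaussian vector with mean $\mu_\tau/\sqrt m$ and identity covariance. Let $V$ be $m^{-1/2}$ times the sum of these vectors over a data set, and let $V_i$ be its value on $S_i$. Then

$$V\sim\mathcal N(\mu_\tau,{\rm Id}),\qquad D(P_\tau\|P_{\tau'})=\tfrac12\|\mu_\tau-\mu_{\tau'}\|^2.$$

Every 1-Lipschitz function of $V$ is 1-sub-Gaussian [18, Thm. 5.5].

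**Proof of (a).** Fix $q\in[0,1)$, $0<a<\sqrt\epsilon$, $K>0$ and $\gamma\in(0,1)$ such that

$$\frac{q\gamma^2}{2(1-\gamma^2)}<I.\tag{15}$$

*Environment.* A task is an independent pair $(\xi,\phi)$. Here $\xi$ is a uniform sign and $\phi\sim{\rm Bernoulli}(p)$, where $(1-p)^N=1-q$. Thus $p=O(1/N)$. Set $\mu_{(\xi,\phi)}=(a\xi,N^{1/4}\phi)$. Each sample also carries an independent uniform label in $\{1,\dots,N^2\}$. Let $\kappa(s)$ be the label of the first sample of $s$. The mean KL divergence is $a^2+p(1-p)\sqrt N$, which is below $\epsilon$ for large $N$.

*Learners.* The meta-learner outputs $U=(\hat\phi,\Sigma)$, where $\hat\phi=\mathbf 1\{\max_iV_{i,2}>N^{1/4}/2\}$. Given the data, $\Sigma\in\{-1,1\}^{N^2}$ has independent entries. Their mean is $-\gamma\hat\phi$ at the positions $\kappa(S_1),\dots,\kappa(S_N)$ and zero elsewhere.

If $\hat\phi=1$, let $f(u,s)=1+\Sigma_{\kappa(s)}$. If $\hat\phi=0$, let $f(u,s)$ be $K$ plus the first coordinate of $V$ clipped to $[-K,K]$. In both cases, $f(u,S)$ is 1-sub-Gaussian under every task.

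*Information.* Given any $\mathbf t$, we have $\hat\phi=\max_i\phi_i$ except with probability at most $Ne^{-\sqrt N/8}$. Hence $H(\hat\phi|\mathbf T)=o(1)$. If $\hat\phi=0$, then $\Sigma$ is independent of the data. If $\hat\phi=1$, it depends on the data only through the labels.

In the latter case, condition on the other $N-1$ labels. By independence, this can only increase the information about $\kappa(S_i)$. Compare the law of $\Sigma$ with the law in which only those other labels are biased. The two product laws differ in at most one entry, so the information is at most

$$D\big({\rm Bernoulli}(\tfrac{1+\gamma}2)\,\|\,{\rm Bernoulli}(\tfrac12)\big)=\sum_{k\ge1}\frac{\gamma^{2k}}{2k(2k-1)}\le\frac{\gamma^2}{2(1-\gamma^2)}.$$

Since $\Pr(\hat\phi=1)\to q$, the chain rule and (15) give $I_i\le I$ for large $N$.

*Gap.* If $\max_i\phi_i=1$, then $\overline{\Delta\mathcal L}=\gamma+o(1)$, because the test label matches a training label with probability at most $1/N$. Otherwise,

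$$\overline{\Delta\mathcal L}=a_K\Big(\xi-\frac1N\sum_i\xi_i\Big)+o(1),$$

where $a_K$ is the mean of $\mathcal N(a,1)$ clipped to $[-K,K]$. Both errors are uniform in the tasks. As $\mathbb E|\xi-\frac1N\sum_i\xi_i|=1$, it follows that $G\to q\gamma+(1-q)a_K$.

Let $K\to\infty$ and $a\uparrow\sqrt\epsilon$. The choice $q=0$ gives the lower bound $\sqrt\epsilon$. For the other bound, set

$$q_*=\min\{1,I/(2\epsilon)\},\qquad y=2I/q_*\le4\eta,\qquad\gamma^2=y/(1+y).$$

Condition (15) holds for all $q<q_*$. Let $q\uparrow q_*$ and use $q_*\sqrt y+(1-q_*)\sqrt\epsilon=\psi(\epsilon,I)$. ∎

**Proof of (b).** Put $M=N^2$, $\lambda^2=8(r+3)\log N$ and $p=\epsilon/\lambda^2$. The task equals $0$ with probability $1-p$, and is otherwise uniform on $\{1,\dots,M\}$. Set $\mu_0=0$ and $\mu_k=\lambda e_k\in\mathbb R^M$. The mean KL divergence is at most $\mathbb E\|\mu_T\|^2=\epsilon$.

Let $\hat T_i=k$ if $k$ is the only coordinate of $V_i$ exceeding $\lambda/2$, and let $\hat T_i=0$ if there is no such $k$. The meta-learner outputs $U=(\hat T_1,\dots,\hat T_N)$. Under every task,

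$$\Pr(\hat T_i\ne T_i)\le Me^{-\lambda^2/8}=N^{-r-1}.$$

Fano's inequality gives $I_i=H(\hat T_i|T_i)\le N^{-r}$ for large $N$.

Define

$$f(u,s)=\min\Big\{\frac\lambda4,\ \max_{k\in u,\,k\ne0}\big(V^{(k)}-\tfrac\lambda2\big)_+\Big\},$$

where $V^{(k)}$ is the $k$th coordinate of $V$ and an empty maximum is zero. This function is 1-Lipschitz in $V$.

If $T_i\ne0$, then $f(U,S_i)=\lambda/4$ with probability at least $1-N^{-r-1}-e^{-\lambda^2/32}$. The mean training loss is thus at least $(1-o(1))\epsilon/(4\lambda)$.

The test value $f(U,S)$ is positive only if $T$ is a nonzero entry of $U$, or if a coordinate other than $T$ exceeds $\lambda/2$. The mean test loss is therefore at most $\frac\lambda4(p/N+N^{-2})=o(1/N)$. The floor is at most twice this quantity, because $f\ge0$. The claim follows from $4\lambda\le23\sqrt{r\log N}$. ∎

**Proof of (c).** Use the task distribution of (b) with $M=8N$ and $p=\epsilon_{\rm JS}/(2\log2)$, but let $Z=T$ deterministically. Since $\Pr(T\ne T')\le2p$, the environment is $\epsilon_{\rm JS}$-JS related.

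The meta-learner reads off $U=\mathbf T$, so $I_i=0$. Let $f(u,s)=2$ if the first sample of $s$ is a nonzero entry of $u$, and let $f(u,s)=0$ otherwise. This function is 1-sub-Gaussian under every law. The mean training loss is $2p$, the mean test loss is at most $p/4$, and $F\le p/2$. Hence $G-F\ge5p/4\ge\epsilon_{\rm JS}/2$. ∎
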